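# Information Criterion-Based Rank Estimation at the Exponential Scale: Exact Error Exponents and an Optimality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap conditions decide whether an information criterion selects the rank of a large covariance matrix consistently. They do not say how often it errs, or whether another method could err less often. We answer both questions at the exponential scale for Gaussian data with a general population spectrum. The probabilities of overestimation and underestimation decay exponentially, and the two exponents are areas cut off by a horizontal line from the graph of the spike function $\psi$. The formula holds at any gap of the sample spectrum, even when the rank is proportional to the dimension. It therefore gives the exact rate at which the Bai–Silverstein separation of eigenvalues fails.

We then prove that no estimator can improve one exponent without worsening the other when the population eigenvectors are unknown. For ranks of smaller order than the dimension, information criteria trace out this optimal frontier. The minimax penalty obeys an equal-area rule, and its exponent is attainable without knowing the limiting population spectrum.

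## 1. Introduction

### 1.1. Background

In a factor model, the covariance matrix $\Sigma=BB^\top+D$ is the sum of a signal part and a noise part. Its rank, in the sense of random matrix theory (RMT), is the number of eigenvalues that separate from the noise. Morimoto, Hung and Huang [18] sort the estimators of this rank into three categories: information criteria, estimates of the spectral edge, and comparisons of adjacent eigenvalues. Extending [2, 15], they describe the consistency of the first category by two gap conditions.

They also point out a trade-off. A small penalty responds to weak signals but is misled by noise, and a large penalty does the reverse. In their simulations, accuracy falls when a gap condition holds only narrowly, and also when the rank is high. Three questions follow. What is the exact trade-off? Which penalty is best? Is the trade-off a weakness of information criteria, or does it bind every estimator?

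### 1.2. Purpose and contributions

The closest statistical result is due to Bianchi, Debbah, Maïda and Najim [6], who computed error exponents for detecting one source in white noise. Large deviations of several extreme eigenvalues in white noise are treated in [10]. For a general spectrum without outliers, the rate function of the largest eigenvalue was derived by Maillard [17] and proved by Husson and McKenna [16]. Boursier and Guionnet [7] allow one outlier in the additive Gaussian model. These works concern the ends of the spectrum. At interior gaps, Bai and Silverstein [3] proved exact separation, without identifying its failure rate. Dobriban [9] studies subcritical spikes over a general spectrum, among tests based on linear spectral statistics.

To our knowledge, the following results are new.

- **Exact error exponents.** We find the exponential rate at which a sample eigenvalue crosses a level in a spectral gap, in each direction. The rank and the spikes are arbitrary.
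- **An optimality theorem.** Counting the eigenvalues above a level achieves the best pair of exponents available to any estimator.
- **The optimal penalty.** We obtain the exponents of AIC and its multiples, the minimax penalty, and an estimator that adapts to the unknown limiting spectrum.

The proofs use the Kac–Rice formula [1] and determinant asymptotics, a combination familiar from the study of random landscapes [4]. The potential $\Phi$ below is, up to a change of variable, the saddle-point function of the complex Wishart ensemble [12]. The main new devices are a flow of population spectra that raises both exponents at the same speed, and a coupling of the two rare events.

### 1.3. Organization

Section 2 reviews RMT and defines the rank. Section 3 recalls the estimators, and Section 4 states the main results. Section 5 evaluates the exponents in an example, and Section 6 concludes. Appendix A contains the proofs.

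### 1.4. Terms and notations

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with $\lambda_0=\infty$, and $\Lambda=\operatorname{diag}(\lambda_j)$. The sample covariance matrix $S$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. We write $F^A$ for the empirical spectral distribution of $A$, and

$$N(x)=\#\{j:\hat\lambda_j>x\}.$$

Let $Z$ be an $n\times p$ standard Gaussian matrix with columns $z_i$. In statements about eigenvalues we take $\Sigma=\Lambda$, $X=Z\Lambda^{1/2}/\sqrt n$, $S=X^\top X$ and $G=XX^\top$.

## 2. RMT fundamentals and the concept of rank

### 2.1. Review of RMT

We assume the following.

- **(C1)** The $n$ observations are independent $N(0,\Sigma)$ vectors.
- **(C2)** $p/n\to c\in(0,\infty)$.
- **(C3)** $F^\Sigma\to H$ weakly, where $H$ has compact support and mean $\mu_H$.

An unknown mean only replaces $n$ by $n-1$. No bound on $\lambda_1$ is imposed. Off the support of $H$, put

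$$\psi(t)=t\Big\{1+c\int\frac{s}{t-s}\,dH(s)\Big\},\qquad \psi'(t)=1-c\int\frac{s^2}{(t-s)^2}\,dH(s).$$

We use four standard facts.

**(F1)** [19, 20] The distributions $F^S$ and $F^G$ converge to laws $F_{c,H}$ and $\underline F_{c,H}$. These depend continuously on $(c,H)$ and, given $c$, determine $H$. Define $\omega$ by $1/\omega(z)=\int(z-t)^{-1}d\underline F_{c,H}(t)$. If $\operatorname{Im}z>0$, then $\operatorname{Im}\omega(z)>0$ and $\psi(\omega(z))=z$. If $\theta>0$ lies off the support of $H$ and $\psi'(\theta)>0$, then $\psi(\theta)$ lies off the support of $\underline F_{c,H}$ and $\omega(\psi(\theta))=\theta$.

**(F2)** [11] If $t\mapsto h(t^2)$ is Lipschitz and $\|\Sigma\|$ is bounded, then $\operatorname{tr}h(G)$ is sub-Gaussian about its mean, with bounded variance proxy. Hence $F^S$ leaves a fixed weak neighbourhood of $F_{c,H}$ with probability at most $e^{-\delta n^2}$, for some $\delta>0$ and all large $n$. By the rank inequality, this consequence also holds under (C3) without a norm bound.

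**(F3)** We have $P(\|Z\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$. For $n-r\ge4$ and $\varepsilon\le1$, the least singular value of $[z_1,\dots,z_r]$ is below $\varepsilon(n-r)/(e\sqrt n)$ with probability at most $\varepsilon^{n-r}$ [13, Proposition 10.4].

**(F4)** Since $G=n^{-1}\sum_i\lambda_iz_iz_i^\top$, each $\hat\lambda_j$ is nondecreasing in each $\lambda_i$. After $k$ terms are deleted, the $(j-k)$th eigenvalue is at least $\hat\lambda_j$. The vector of ordered singular values is 1-Lipschitz in the Frobenius norm.

### 2.2. Definition of rank

The rank $r_0=r_0(n)$ is the number of population eigenvalues above a gap.

- **(C4)** $\lambda_{r_0+1}\to\lambda_-$ and $\lambda_{r_0}\to\lambda_+$, where $\lambda_-<\lambda_+\le\infty$ and $H((0,\lambda_-])>0$. The set $J=\{t\in(\lambda_-,\lambda_+):\psi'(t)>0\}$ is nonempty.

The function $\psi'$ is strictly concave on $(\lambda_-,\lambda_+)$. Thus $J$ is an interval, and $\psi$ decreases on either side of it. We call $W=\psi(J)$ the *window*. It is the limiting gap between $\hat\lambda_{r_0+1}$ and $\hat\lambda_{r_0}$.

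In [18], the rank is fixed and counts the eigenvalues above the largest zero $\lambda_b$ of $\psi'$. This corresponds to $\lambda_-\le\lambda_b<\lambda_+$, and then $W=(b,\psi(\lambda_+))$ with $b=\psi(\lambda_b)$. Condition (C4) also permits $r_0$ to grow in proportion to $p$. In that case $H$ includes the signal eigenvalues.

## 3. Review of information criterion-based estimators

Let $\hat\sigma_k^2=(p-k)^{-1}\sum_{j>k}\hat\lambda_j$ and $q=o(p)$. For $\beta>0$, consider

$$\hat r_\beta=\operatorname*{argmin}_{0\le k\le q}\Big\{\sum_{j\le k}\ln\hat\lambda_j+(p-k)\ln\hat\sigma_k^2+\operatorname{pen}(k)\Big\},$$

where the penalty is deterministic and $\operatorname{pen}(k)-\operatorname{pen}(k-1)\to\beta$ uniformly in $k\le q$. AIC has $\beta=2c$.

Put $g(u)=u-1-\ln u$, and let $x_\beta>\mu_H$ solve $g(x_\beta/\mu_H)=\beta$. The two gap conditions of [18] say precisely that $x_\beta\in W$. For BIC and the criteria of Bai and Ng the corresponding level diverges, so it leaves $W$ whenever $\lambda_+<\infty$.

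## 4. Main results: exact error exponents and their optimality

For $x\in W$, let $\theta\in J$ solve $\psi(\theta)=x$. Define the two areas

$$I_{\rm o}(x)=\int_{\lambda_-}^{\theta}\frac{(x-\psi(t))_+}{2t^2}\,dt,\qquad I_{\rm u}(x)=\int_{\theta}^{\lambda_+}\frac{(\psi(t)-x)_+}{2t^2}\,dt. \tag{1}$$

As $x$ crosses $W$, the function $I_{\rm o}$ increases continuously and strictly from $0$. If $\lambda_+<\infty$, then $I_{\rm u}$ decreases continuously and strictly to $0$. Otherwise $I_{\rm u}=\infty$.

**Theorem 1 (Exact error exponents).** *Under (C1)–(C4), for every $x\in W$,*

$$\lim\frac1n\ln P\{N(x)>r_0\}=-I_{\rm o}(x),\qquad \lim\frac1n\ln P\{N(x)<r_0\}=-I_{\rm u}(x).$$

With $r_0=0$ and no outliers, this is the Gaussian upper tail of [16, 17]. Other choices of $r_0$ give both tails of an outlier, up to its neighbours, and the tails of interior edges.

To compare all estimators, take two ordered spectra $\Lambda^0$ and $\Lambda^1$ that satisfy (C3) and differ only in their $r$th entries. Suppose that $\lambda^0_r\to\lambda_-$ and $\lambda_r^1\to\lambda_+<\infty$, with $H((0,\lambda_-])>0$ and $J\neq\emptyset$. Their ranks are $r-1$ and $r$. For an estimator $\hat r$, put

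$$\pi_{\rm o}=\sup_\Gamma P_{\Gamma\Lambda^0\Gamma^\top}(\hat r\ge r),\qquad \pi_{\rm u}=\sup_\Gamma P_{\Gamma\Lambda^1\Gamma^\top}(\hat r<r),$$

where $\Gamma$ ranges over the orthogonal matrices.

**Theorem 2 (Optimality among all estimators).** *Assume (C1) and (C2). Let $\hat r$ be any function of the full data, possibly randomized and possibly depending on $\Lambda^0$ and $\Lambda^1$. For every $x\in W$,*

$$\liminf\frac1n\ln\Big\{e^{nI_{\rm o}(x)}\pi_{\rm o}+e^{nI_{\rm u}(x)}\pi_{\rm u}\Big\}\ge0. \tag{2}$$

*Consequently, $\pi_{\rm o}\le e^{-nI_{\rm o}(x)+o(n)}$ implies $\pi_{\rm u}\ge e^{-nI_{\rm u}(x)-o(n)}$. The same holds with the two errors interchanged.*

If $\hat r$ depends only on the sample eigenvalues, the suprema over $\Gamma$ are superfluous. Note also that $I_{\rm o}$ does not involve $\lambda_+$. Once the overestimation exponent is prescribed, a single level is therefore best for all signal strengths whose window contains it.

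For $\lambda_+<\infty$, let $x^*$ be the unique solution of the **equal-area rule**

$$I_{\rm o}(x^*)=I_{\rm u}(x^*)=:I^*.$$

Let $\mathcal C$ be the class of sequences $(\Sigma,r_0)$ that satisfy (C1)–(C3) with the given $(c,H)$, and have $\lambda_{r_0+1}\le\lambda_-$ and $\lambda_{r_0}\ge\lambda_+$.

**Theorem 3 (Information criteria and the minimax penalty).**

*(a) Under (C1)–(C4), suppose that $r_0<q=o(p)$ and $x_\beta\in W$. Then Theorem 1 holds with $\hat r_\beta$ in place of $N(x)$ and with $x=x_\beta$.*

*(b) For $\lambda_+<\infty$,*

$$\inf_{\hat r}\ \sup_{\mathcal C}\ \limsup\frac1n\ln P(\hat r\ne r_0)=-I^*.$$

*The estimator $N(x^*)$ attains this value. So does the information criterion with $\beta^*=g(x^*/\mu_H)$, on the members of $\mathcal C$ with $r_0<q=o(p)$.*

*(c) The value $-I^*$ is also attained by an estimator that uses only $\lambda_-$, $\lambda_+$ and an upper bound on the support of $H$.*

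## 5. Numerical illustration

Take the parameters of Study II in [18]: $H=\delta_1$, $c=0.4$, $\lambda_-=1$ and $\lambda_+=6$. Then $W\approx(2.665,6.480)$. Evaluating (1) gives the following values; no simulation is involved.

| Penalty | $\beta$ | $x_\beta$ | $I_{\rm o}$ | $I_{\rm u}$ |
|---|---|---|---|---|
| AIC | 0.800 | 2.846 | 0.015 | 0.177 |
| Equal-area rule | 1.160 | 3.377 | 0.111 | 0.111 |
| BIC, frozen at $n=500$ | 2.486 | 5.119 | 0.625 | 0.016 |

All three penalties satisfy the gap conditions and lie on the optimal frontier. The total error is governed by the smaller exponent, which is about seven times as large under the equal-area rule.

## 6. Concluding discussions

The gap conditions state that two areas are positive. The sizes of these areas determine the error probabilities at the exponential scale, and no estimator obtains a better pair. The trade-off observed in [18] therefore belongs to the estimation problem itself.

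The results concern Gaussian data and do not identify subexponential factors. Theorem 2 takes the worst case over eigenvectors, so a method that exploits diagonal noise may do better on that smaller model. Theorem 2 applies to GIC, but Theorem 3(a) does not cover its data-dependent penalty.

## Appendix A. Proofs of the main results

Write $r=r_0$ and fix $x\in W$. Relative changes of order $e^{-n^2}$ in the eigenvalues change the law of the data by a superexponentially small amount. We may therefore take the positive eigenvalues to be distinct.

Let $\psi_n$ be $\psi$ with $(c,H)$ replaced by $(p/n,F^\Sigma)$. Put

$$\Phi_n(t)=\frac12\Big\{\frac xt+\ln t+\frac1n\sum_i\ln\Big|1-\frac{\lambda_i}t\Big|\Big\},\qquad \Phi_n'(t)=\frac{\psi_n(t)-x}{2t^2},$$

and define $\Phi$ in the same way from $(c,H)$.

Call $\Sigma$ *regular* if its eigenvalues are distinct and positive, and some $\theta_n\in(\lambda_{r+1},\lambda_r)$ satisfies $\psi_n(\theta_n)=x$ and $\psi_n'(\theta_n)>0$. The numerator of $\psi_n-x$ has degree $p+1$, and $\psi_n$ runs from $+\infty$ to $-\infty$ between consecutive eigenvalues. For regular $\Sigma$, counting shows that all roots are real and simple:

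- The central interval $(\lambda_{r+1},\lambda_r)$ contains three roots $\theta_n^-<\theta_n<\theta_n^+$. If $r=0$, the root $\theta_n^+$ is absent.
- Every other interval between consecutive eigenvalues contains one root.

Set $I_{{\rm o},n}=\Phi_n(\theta_n^-)-\Phi_n(\theta_n)$ and $I_{{\rm u},n}=\Phi_n(\theta_n^+)-\Phi_n(\theta_n)$.

Let $(\theta^-,\theta)$ and $(\theta,\theta^+)$ be the intervals on which the integrands in (1) are positive. Concavity gives $\psi'<0$ on $(\lambda_-,\theta^-)$ and on $(\theta^+,\lambda_+)$, either of which may be empty.

Inside $(\lambda_-,\lambda_+)$ we have $\psi_n\to\psi$ locally in $C^1$. Also, $\psi_n$ is uniformly bounded below on $(\lambda_{r+1},\theta_n)$ and, if $\lambda_+<\infty$, uniformly bounded above on $(\theta_n,\lambda_r)$. Hence

$$\theta_n\to\theta,\quad\theta_n^\pm\to\theta^\pm,\quad I_{{\rm o},n}\to I_{\rm o}(x),\quad I_{{\rm u},n}\to I_{\rm u}(x), \tag{3}$$

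where the statements about $\theta_n^+$ and $I_{{\rm u},n}$ are for $\lambda_+<\infty$.

### A.1. Lemmas

For a positive eigenvalue $\hat\lambda_j$ of $G$ with unit eigenvector $e_j$, put $w_j=X^\top e_j$. Then $|w_j|^2=\hat\lambda_j$. For $w\ne0$, let

$$\Sigma_w=\Sigma-\frac{\Sigma ww^\top\Sigma}{w^\top\Sigma w},$$

and let $G_w=X'X'^\top$, where $X'$ has $n-1$ independent $N(0,\Sigma_w/n)$ rows.

**Lemma 1 (Removing one eigenvalue).** *Let $\Sigma\succ0$, and let $f\ge0$ be measurable and even in its first argument. With $w\sim N(0,\Sigma/n)$,*

$$E\sum_{j\le n\wedge p}f(w_j,\operatorname{spec}G)=C_n\,E\left[\frac{|\det(|w|^2-G_w)|}{(w^\top\Sigma w)^{(n-1)/2}}\,f\big(w,\{|w|^2\}\cup\operatorname{spec}G_w\big)\right],$$

*where $C_n=\sqrt\pi\,(n/2)^{(n-1)/2}/\Gamma(n/2)=e^{n/2+O(1)}$.*

*Proof.* The vectors $\pm e_j$ are the zeros of the tangent field $(I-ee^\top)Ge$ on the unit sphere at which $w=X^\top e\ne0$. Fix $e$, and let $X'$ be the component of $X$ in an orthonormal basis of $e^\perp$. It is independent of $w$, and the field equals $X'w$.

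On $\{w\ne0\}$ this is a submersion as a function of $X$, so the coarea formula yields the Kac–Rice identity. Given $w$, the density of the field at zero is $\{n/(2\pi w^\top\Sigma w)\}^{(n-1)/2}$. Given also $X'w=0$, the rows of $X'$ have covariance $\Sigma_w/n$. At such a zero, $G=|w|^2\oplus X'X'^\top$, and the derivative of the field is $X'X'^\top-|w|^2$. Multiply by half the area of the sphere, $\pi^{n/2}/\Gamma(n/2)$. ∎

**Lemma 2 (The determinant).** *Let $\Sigma$ be regular, with $\|\Sigma\|$, $p/n$ and $n/p$ bounded. For any deterministic $w$ with $|w|^2\to x$,*

$$n^{-1}\ln E|\det(|w|^2-G_w)|\le2\Phi_n(\theta_n)-1+o(1).$$

*If a fixed neighbourhood of $x$ contains no eigenvalue of $G_w$ with probability tending to one, then*

$$n^{-1}\ln|\det(|w|^2-G_w)|=2\Phi_n(\theta_n)-1+o_P(1).$$

*Proof.* Let $\underline F_n$ and $\omega$ be as in (F1) for the parameters $(p/n,F^\Sigma)$. In the upper half-plane,

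$$U_n(z):=\int\ln|z-t|\,d\underline F_n(t)=\operatorname{Re}\Big\{\frac z\omega+\ln\omega+\frac1n\sum_i\ln\Big(1-\frac{\lambda_i}\omega\Big)\Big\}-1.$$

Indeed, both sides are real parts of functions with derivative $1/\omega$, and both equal $\ln|z|+o(1)$ at infinity. By (F1), $U_n(x)=2\Phi_n(\theta_n)-1$.

The inequality $\operatorname{Im}\psi_n(\omega)>0$ gives $\sum_i\lambda_i^2/|\omega-\lambda_i|^2<n$. Cauchy–Schwarz then gives $|z/\omega|\le1+\sqrt{p/n}$. Thus $U_n(x+i\varepsilon)=U_n(x)+O(\varepsilon)$, uniformly in $n$.

Let $h(t)=\frac12\ln\{(|w|^2-t)^2+\varepsilon^2\}$. Since $\Sigma-\Sigma_w$ has rank one, (F1) applied along subsequences gives $n^{-1}E\operatorname{tr}h(G_w)=U_n(x+i\varepsilon)+o(1)$. Now $\ln|\det(|w|^2-G_w)|\le\operatorname{tr}h(G_w)$, and under the additional hypothesis the difference is $O(n\varepsilon^2)$. Apply (F2) and let $\varepsilon\to0$. ∎

For $v\in(0,\infty)^p$, put

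$$L_k(v)=\frac1n\sum_i\lambda_i^kv_i,\qquad m_v(t)=\frac1n\sum_i\frac{\lambda_i^2v_i}{t-\lambda_i},$$

$$\Psi(v)=\frac1{2n}\sum_i(1-v_i+\ln v_i)-\frac12\ln L_2(v)+2\Phi_n(\theta_n)-\frac12.$$

Between consecutive eigenvalues, $m_v$ decreases from $+\infty$ to $-\infty$ and has one simple zero.

**Lemma 3 (The variational problem).** *Let $\Sigma$ be regular.*

*(a) Let $\zeta\ne\zeta'$ be central roots of $\psi_n-x$. Put $R(t)=(1-t/\zeta)(1-t/\zeta')$ and $v_i=1/R(\lambda_i)>0$. Then*

$$m_v=\frac{\psi_n-x}R,\quad L_1(v)=x,\quad L_2(v)=\zeta\zeta',\quad\Psi(v)=2\Phi_n(\theta_n)-\Phi_n(\zeta)-\Phi_n(\zeta').$$

*(b) Let $L_1(v)=x$. If $m_v(\theta_n)\ge0$, then $\Psi(v)\le-I_{{\rm o},n}$. If $m_v(\theta_n)\le0$, then $\Psi(v)\le-I_{{\rm u},n}$.*

*Proof.* (a) The rational function $(\psi_n-x)/R$ vanishes at infinity and has the same poles and residues as $m_v$, so the two are equal. Taking $t=0$ and $t\to\infty$ gives $L_1$ and $L_2$. Next,

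$$\frac1n\sum_i(1-v_i)=\frac1n\sum_iv_i\{R(\lambda_i)-1\}=1-\frac x\zeta-\frac x{\zeta'},$$

and substitution gives $\Psi(v)$.

(b) Each constraint set is bounded and defined by linear conditions, and $\Psi\to-\infty$ as any $v_i\to0$. Hence a maximizer $v$ exists when the set is nonempty. Its Karush–Kuhn–Tucker equations read $1/v_i=R(\lambda_i)$, where

$$R(t)=1+\kappa_1t+\frac{t^2}{L_2(v)}+\frac{\kappa_2t^2}{t-\theta_n},\qquad\kappa_2\,m_v(\theta_n)=0.$$

The product $Rm_v$ has no pole at $\theta_n$. It has the same residues as $\psi_n$ at the $\lambda_i$, and it equals $t+O(1)$ at infinity. Therefore $Rm_v-\psi_n$ is constant. Evaluation at $0$ gives

$$Rm_v=\psi_n-x.$$

If $\kappa_2\ne0$, the simple pole of $R$ cancels the simple zero of $m_v$ at $\theta_n$, so the left side does not vanish there. This contradicts $\psi_n(\theta_n)=x$.

Thus $R$ is quadratic. The zeros of $m_v$ account for one root of $\psi_n-x$ between each pair of consecutive eigenvalues, so the zeros of $R$ are two central roots. If $r=0$, they are $\theta_n^-$ and $\theta_n$, and only the first case of (b) occurs.

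If $r\ge1$, the remaining central root is the zero of $m_v$. When $m_v(\theta_n)\ge0$, this zero is $\theta_n^+$ or $\theta_n$. By (a), the maximum is then $-I_{{\rm o},n}$ or $-I_{{\rm o},n}-I_{{\rm u},n}$. The other case is symmetric. ∎

The last lemma expresses the familiar fact that a subcritical spike produces no outlier; compare [5].

**Lemma 4 (Moving a subcritical eigenvalue).** *Assume (C1)–(C3), with all eigenvalues in a fixed compact subset of $(0,\infty)$. Let $0<t_0<t_1<\infty$, and suppose that $(t_0,t_1)$ lies off the support of $H$, with $\psi'<0$ there. Let $a(t)$ be the vector of singular values of $X$ when one population eigenvalue is set to $t$ and $Z$ is held fixed. Then $\sup_{t,t'\in[t_0,t_1]}|a(t)-a(t')|\to0$ in probability.*

*Proof.* Let $k$ be the moving coordinate, and let $\gamma_j$ be the $k$th entry of the $j$th unit eigenvector of $S$. Then $a_j'=a_j\gamma_j^2/(2t)$, so $|a'|^2\le\max_j\hat\lambda_j\gamma_j^2/(4t^2)$.

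Let $G_-$ be $G$ without its $k$th term. By the Schur complement formula and (F1),

$$\sum_j\frac{\gamma_j^2}{z-\hat\lambda_j}=\frac1{z\{1-t\,z_k^\top(z-G_-)^{-1}z_k/n\}}\ \longrightarrow\ \frac1{z\{1-t/\omega(z)\}}$$

in probability. An atom of the limiting measure at $y>0$ would force $\omega(y+i\eta)-t=O(\eta)$. Taking imaginary parts in $\psi(\omega)=y+i\eta$ would then give $\eta=\psi'(t)\operatorname{Im}\omega+O(\eta^2)$. This is impossible because $\psi'(t)<0$.

Hence $\max_j\hat\lambda_j\gamma_j^2\to0$ in probability for each $t\in(t_0,t_1)$. By (F3) and dominated convergence, $E\int_{t_0}^{t_1}|a'|\,dt\to0$. ∎

### A.2. Proof of the upper bounds in Theorem 1

**Step 1: reductions.** Fix $M$ above the support of $H$, above $\theta$, and above $\lambda_+$ if it is finite.

For overestimation, delete the $o(p)$ eigenvalues above $M$, reduce $r$ accordingly, and raise those below $1/n$ to $1/n$. For underestimation, lower those above $M$ to $M$ and delete those below $1/n$. By (F4), these changes can only increase the probability in question.

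They preserve $\psi$ and keep $p/n$ bounded above and below. If $\lambda_+=\infty$, the first reduction gives $r=0$. The second gives $\lambda_+=M$, and we let $M\to\infty$ at the end. We may thus assume that $\Sigma$ is regular, with spectrum in $[1/n,M]$.

**Step 2: a flow that widens the gap.** Keep $x$ fixed and let the population eigenvalues evolve by

$$\frac{d\lambda_i}{d\tau}=\frac{\lambda_i^2}{\lambda_i-\theta_n(\tau)}. \tag{4}$$

Regularity is an open condition under which the roots depend smoothly on the eigenvalues, so a local solution exists. The first $r$ eigenvalues increase and the others decrease.

The derivative $\Phi_n'$ vanishes at the roots, and $L_2=\zeta\zeta'$ in Lemma 3(a). Therefore

$$\frac{dI_{{\rm o},n}}{d\tau}=\frac1{2n}\sum_i\left\{\frac{\lambda_i^2}{(\lambda_i-\theta_n)(\lambda_i-\theta_n^-)}-\frac{\lambda_i^2}{(\lambda_i-\theta_n)^2}\right\}=\frac{\psi_n'(\theta_n)}2>0. \tag{5}$$

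The same calculation gives $dI_{{\rm u},n}/d\tau=\psi_n'(\theta_n)/2$.

Put $\rho_i=\lambda_i/(\theta_n-\lambda_i)$. Then $n^{-1}\sum\rho_i^2=1-\psi_n'(\theta_n)<1$ and $x/\theta_n=1+n^{-1}\sum\rho_i$. Since $\rho_i>0$ for $i>r$,

$$1-\sqrt{r/n}\le x/\theta_n\le1+\sqrt{p/n}.$$

Since $|\rho_i|>1$ for $i\le r$, the initial condition gives $\limsup r/n\le1-\psi'(\theta)<1$. Thus $\theta_n(\tau)$ stays in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$. Also $|\rho_i|\le\sqrt n$.

The solution exists for all time. To see this, fix $n$ and suppose that it ends at a finite time. Because $|d\lambda_i/d\tau|\le\sqrt n\lambda_i$, the eigenvalues converge to positive limits. These are distinct by Grönwall's inequality, since $\theta_n$ stays away from the spectrum. By (5), the areas remain positive in the limit. Hence $\psi_n-x$ still has the sign pattern $+,-,+,-$ on the central interval, or $+,-,+$ if $r=0$. The limit is therefore regular, and the solution continues.

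Fix a horizon $T$. We have $d\lambda_i/d\tau\le2\lambda_i$ whenever $\lambda_i\ge2\theta_{\max}$, and $d(1/\lambda_i)/d\tau=(1+\rho_i)/\theta_n$. So for $\tau\le T$ the spectrum lies in $[1/(C_Tn),C_T]$, with $C_T$ independent of $n$. Finally, (4) gives

$$\lambda_{r+1}(T)\le\theta_{\max}/T,\qquad\lambda_r(T)\ge e^T\lambda_r(0). \tag{6}$$

**Step 3: counting crossings.** Use the same $Z$ at all times. Write the coordinates of $w_j$ as $\xi_i\sqrt{\lambda_i/n}$, and let $\xi^2=(\xi_i^2)$. First-order perturbation theory gives

$$\frac{d\hat\lambda_j}{d\tau}=\sum_i\frac{\lambda_iw_{j,i}^2}{\lambda_i-\theta_n}=-m_{\xi^2}(\theta_n),\qquad\Big|\frac{d\hat\lambda_j}{d\tau}\Big|\le\sqrt n\,\hat\lambda_j.$$

Thus the sign constraint in Lemma 3(b) records the direction in which an eigenvalue moves.

Put $\delta_n=e^{-\sqrt n}$. Let $K_\tau$ be the expected number of indices $j$ with $|\hat\lambda_j-x|\le\delta_n$ and $d\hat\lambda_j/d\tau\le0$. Lemma 2 holds for arbitrary sequences, so it is uniform over $\tau\le T$ and the relevant $w$. With $\xi$ standard Gaussian, Lemmas 1 and 2 give

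$$K_\tau\le e^{n\{2\Phi_n(\theta_n)-1/2\}+o(n)}\,E\Big[L_2(\xi^2)^{-n/2};\ |L_1(\xi^2)-x|\le\delta_n,\ m_{\xi^2}(\theta_n)\ge0\Big].$$

On this event, $L_2$ lies between constant multiples of $1/n$ and $1$. Split that range into $O(n\ln n)$ intervals with endpoint ratio $1+1/n$. Each resulting event has the form $\{\xi^2\in A\}$ with $A$ convex.

We apply the convex-set entropy bound [8]. The vector $v=E[\xi^2\mid\xi^2\in A]$ belongs to $A$. Independent centred Gaussians maximize entropy for given coordinate second moments, so

$$\ln P(\xi^2\in A)\le\tfrac12\sum_i(1-v_i+\ln v_i).$$

Rescale $v$ so that $L_1(v)=x$. This preserves the sign of $m_v(\theta_n)$. It changes $\Psi$ by $o(1)$, because $\sum v_i=O(n^2)$. Lemma 3(b), (5) and (3) now give

$$\sup_{\tau\le T}K_\tau\le e^{-nI_{\rm o}(x)+o(n)}.$$

The same argument bounds the expected number of upward-moving eigenvalues by $e^{-nI_{\rm u}(x)+o(n)}$.

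**Step 4: conclusion.** Let $h$ increase smoothly from $0$ to $1$ on $[x-\delta_n,x]$, with $h'\le2/\delta_n$. Integrating the derivative of $h(\hat\lambda_{r+1}(\tau))$ yields

$$P\{\hat\lambda_{r+1}(0)>x\}\le P\{\hat\lambda_{r+1}(T)>x-\delta_n\}+\frac{2\sqrt n\,x}{\delta_n}\int_0^TK_\tau\,d\tau.$$

Since $\hat\lambda_{r+1}\le\lambda_{r+1}\|Z\|^2/n$, (6) and (F3) bound the first term by $e^{-Bn}$, for any prescribed $B$, once $T$ is large. This proves the upper bound for overestimation.

For underestimation, apply the argument to $1-h(\hat\lambda_r)$, with $h$ increasing on $[x,x+\delta_n]$. Only upward motion contributes. The terminal probability is controlled by (6) and the least singular value bound in (F3), since $\limsup r/n<1$. ∎

### A.3. Proof of Theorem 2

As in Hoeffding's argument [14], we look for one configuration that both hypotheses can produce. Write $I_0=I_{\rm o}(x)$ and $I_1=I_{\rm u}(x)$. Let $P^i$ be the law of the ordered singular values of $X$ under $\Lambda^i$.

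**Claim.** *Suppose that both spectra lie in a fixed compact subset of $(0,\infty)$. Then there are jointly defined random vectors $a^0,a^1$ such that*

$$\operatorname{Law}(a^i)\le e^{nI_i+o(n)}P^i,\qquad|a^0-a^1|\to0\ \text{in probability}. \tag{7}$$

Steps 1–3 prove the claim.

**Step 1: construction.** Take $v^0$ from Lemma 3(a) for $\Lambda^0$ and its roots $(\theta_n^-,\theta_n)$. Take $v^1$ for $\Lambda^1$ and its roots $(\theta_n,\theta_n^+)$. Then $\Psi(v^i)\to-I_i$ and $\sum_jv_j^i=O(n)$. We omit the superscript when treating both cases.

Draw independent $\xi_j\sim N(0,v_j)$. For the $O(\sqrt n)$ indices with $v_j>\sqrt n$, condition on $\xi_j^2/v_j\in[1,1+1/n]$. The conditioning event has probability $e^{-o(n)}$. By Chebyshev's inequality,

$$n^{-1}\sum_jf_j(\xi_j^2-v_j)\to0 \tag{8}$$

in probability, for any bounded deterministic array $f_j$. On the support of this law, the standard Gaussian law has relative density

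$$\exp\Big\{\tfrac12\sum_j(\ln v_j-\xi_j^2+\xi_j^2/v_j)+o(n)\Big\}=\exp\Big\{\tfrac12\sum_j(1-v_j+\ln v_j)+o_P(n)\Big\}. \tag{9}$$

Put $w=\Lambda^{1/2}\xi/\sqrt n$. By (8), $|w|^2\to x$ and $w^\top\Sigma w/L_2(v)\to1$. The determinant lemma gives

$$\det(t-\Sigma_w)=\det(t-\Sigma)\,\frac{t\,m_{\xi^2}(t)}{w^\top\Sigma w}.$$

So the positive eigenvalues $\sigma_1>\dots>\sigma_{p-1}$ of $\Sigma_w$ are the zeros of $m_{\xi^2}$.

Take one independent $(n-1)\times(p-1)$ standard Gaussian matrix $Z'$, shared by both cases. Let $a^i$ be the decreasing list consisting of $|w^i|$ and the singular values of $Z'\operatorname{diag}(\sigma^i)^{1/2}/\sqrt n$.

**Step 2: the two lists are close.** It suffices to argue along a subsequence of any given subsequence. We may assume that the union of the two population spectra converges in Hausdorff distance to a compact set $\mathcal K$. This set avoids $(\lambda_-,\lambda_+)$.

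Write $m^i$ for $m_{\xi^2}$ in case $i$. By (8) and Lemma 3(a), we may also assume that almost surely, for every rational $t\notin\mathcal K\cup\{\theta,\theta^\pm\}$,

$$m^0(t)\to\frac{\psi(t)-x}{(1-t/\theta^-)(1-t/\theta)},\qquad m^1(t)\to\frac{\psi(t)-x}{(1-t/\theta)(1-t/\theta^+)}. \tag{10}$$

The first limit is positive on $(\theta,\theta^+)$, and the second is negative on $(\theta^-,\theta)$. Together with interlacing, this gives

$$\sigma^0_{r-1}\ge\theta^+-o(1),\quad\sigma^0_r\le\lambda^0_r,\qquad\sigma^1_{r-1}\ge\lambda^1_r,\quad\sigma^1_r\le\theta^-+o(1). \tag{11}$$

Statements about the index $r-1$ are void when $r=1$.

Form $\tilde\sigma^0$ by replacing $\sigma^0_{r-1}$ with $\sigma^0_{r-1}\vee\lambda_r^1$. Form $\tilde\sigma^1$ by replacing $\sigma^1_r$ with $\sigma^1_r\wedge\lambda_r^0$. Up to $o(1)$, these moves take place in $(\theta^+,\lambda_+)$ and $(\lambda_-,\theta^-)$, where $\psi'<0$. By Lemma 4, applied conditionally on $\xi$, and by (F4), they move the singular value vectors by $o_P(1)$.

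For each $j$, the points $\tilde\sigma_j^0$ and $\tilde\sigma_j^1$ lie in one interval between consecutive points of the joint population spectrum. These intervals have disjoint interiors and avoid $(\lambda_r^0,\lambda_r^1)$. Between the two points, $m^0$ and $m^1$ have opposite signs.

Outside $[\lambda_-,\lambda_+]$, however, both limits in (10) have the sign of $\psi-x$, whose zeros off $\mathcal K$ are isolated. So no fixed open interval can lie between such a pair for infinitely many $n$. It follows that $\max_j|\tilde\sigma^0_j-\tilde\sigma^1_j|\to0$.

The sum of these differences is bounded, so $|\tilde\sigma^0-\tilde\sigma^1|\to0$ in Euclidean norm. By (F3) and (F4), and because sorting is a contraction, $|a^0-a^1|\to0$ in probability.

**Step 3: the cost.** By (11), neither $\sigma^i$ has an entry near $\theta$. Apply Section A.2 conditionally on $\xi$, along subsequences, at levels just above and just below $x$. With probability tending to one, $G_w$ has no eigenvalue in a fixed neighbourhood of $x$. The second part of Lemma 2 therefore applies.

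By Lemma 1 and (9), there are random variables $Y_i\ge0$ such that, for every Borel set $A$,

$$(n\wedge p)\,P^i(A)\ge E[Y_i;\,a^i\in A],\qquad n^{-1}\ln Y_i=\Psi(v^i)+o_P(1)=-I_i+o_P(1).$$

Condition on both events $\{Y_i\ge e^{-n(I_i+\eta_n)}\}$, where $\eta_n\to0$ slowly enough that their probabilities tend to one. This proves (7).

**Step 4: reduction of an arbitrary estimator.** Fix a large $M$ and a small $\varepsilon>0$ that is not an atom of $H$. Restrict $\Gamma$ to rotations of the coordinates whose eigenvalues lie in $[\varepsilon,M]$. The other coordinates are independent of these and have the same law under both hypotheses. They serve only as randomization, so we discard them.

Average over Haar-distributed $\Gamma$. Both laws of $X$ are then invariant under left and right rotations, so the singular values are sufficient. Hence there is a test $\varphi$ of the singular values, with values in $[0,1]$, such that $\pi_{\rm o}\ge E_0\varphi$ and $\pi_{\rm u}\ge E_1(1-\varphi)$.

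**Step 5: Gaussian smoothing.** Write $X=\tilde X+\sqrt{\varepsilon/(2n)}\,Z''$, where $\tilde X$ has population spectrum $\Lambda^i-\varepsilon/2$ and $Z''$ is an independent standard Gaussian matrix. By rotation invariance, $E[\varphi\mid\tilde X]$ is a function $\bar\varphi(a)$ of the singular values $a$ of $\tilde X$. The Neyman–Pearson lemma for two Gaussian means gives

$$\bar\varphi(a)+1-\bar\varphi(a')\ge2\,P\Big\{N(0,1)>|a-a'|\sqrt{n/(2\varepsilon)}\Big\}. \tag{12}$$

Let $I_i^\varepsilon$ be the exponents of the truncated and shifted model. We have

$$2\Phi'(t)=\frac{1-c}t-\frac x{t^2}+c\int\frac{dH(s)}{t-s}.$$

After translating $t$ by $\varepsilon/2$, truncation and shift change this function by $O(\varepsilon)$ in $C^1$, uniformly on the gap. So $x$ remains in the window for small $\varepsilon$, and $I_i^\varepsilon\to I_i$ as $\varepsilon\to0$.

Apply (7) to $\tilde X$, and insert $(a^0,a^1)$ in (12). This gives

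$$e^{nI_0^\varepsilon}\pi_{\rm o}+e^{nI_1^\varepsilon}\pi_{\rm u}\ge e^{-o(n)}.$$

Letting $\varepsilon\to0$ proves (2).

Finally, suppose that $\pi_{\rm o}\le e^{-nI_{\rm o}(x)+o(n)}$, and apply (2) at a level $x'<x$. Its first term is exponentially small, so $\pi_{\rm u}\ge e^{-nI_{\rm u}(x')-o(n)}$. Let $x'\uparrow x$. The other implication follows by letting $x'\downarrow x$. ∎

### A.4. Proof of the lower bounds in Theorem 1

For overestimation, take $\Lambda^0=\Lambda$. Obtain $\Lambda^1$ by raising $\lambda_{r+1}$ to $\lambda_r\wedge M$, where $M>\theta$. By Section A.2, applied along subsequences, the estimator $N(x)$ satisfies $\pi_{\rm u}\le e^{-nI_{\rm u}(x)+o(n)}$ for this pair. Theorem 2 gives

$$P\{N(x)>r\}\ge e^{-nI_{\rm o}(x)-o(n)}.$$

For underestimation we may assume that $\lambda_+<\infty$. Take $\Lambda^1=\Lambda$, obtain $\Lambda^0$ by lowering $\lambda_r$ to $\lambda_{r+1}$, and interchange the two errors. ∎

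### A.5. Proof of Theorem 3

(a) Fix $B,\delta>0$. Since $\hat\lambda_{q+1}\le\lambda_{r+1}\|Z\|^2/n$, facts (F2) and (F3) give $|\hat\sigma_q^2-\mu_H|\le\delta$ outside an event of probability $e^{-Bn}$.

The increment of the criterion from $k-1$ to $k$ is $\beta+o(1)-g_{p-k+1}(u_k)$, where

$$u_k=\hat\lambda_k/\hat\sigma_k^2\ge1,\qquad g_d(u)=d\ln\{1+(u-1)/d\}-\ln u.$$

The function $g_d$ increases on $[1,\infty)$ and converges to $g$ as $d\to\infty$. Moreover,

$$\hat\sigma_q^2\le\hat\sigma_k^2\le\hat\sigma_q^2+q\hat\lambda_k/(p-q).$$

Given $\varepsilon>0$, choose $\delta$ small. For large $n$, the increment is then negative when $\hat\lambda_k>x_\beta+\varepsilon$ and positive when $\hat\lambda_k\le x_\beta-\varepsilon$. Outside the exceptional event,

$$N(x_\beta+\varepsilon)\wedge q\le\hat r_\beta\le N(x_\beta-\varepsilon).$$

Apply Theorem 1, and let $B\to\infty$ and $\varepsilon\to0$.

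(b) Along subsequences, each member of $\mathcal C$ satisfies (C4) with a gap containing $(\lambda_-,\lambda_+)$. Widening the gap can only increase the areas in (1). Theorem 1 and part (a) therefore give the upper bounds.

For the lower bound, choose a pair as in Theorem 2 with $\lambda_r^0=\lambda_-$ and $\lambda_r^1=\lambda_+$. All their rotations belong to $\mathcal C$. Inequality (2) at $x^*$ gives $\pi_{\rm o}\vee\pi_{\rm u}\ge e^{-nI^*-o(n)}$.

(c) Let $M\ge\lambda_+$ bound the support of $H$. Let $\hat H$ minimize the Lévy distance between $F_{p/n,H'}$ and $F^S$ over the laws $H'$ on $[0,\lambda_-]\cup[\lambda_+,M]$. This set of laws is compact. By (F1) and (F2), $\hat H$ leaves any fixed neighbourhood of $H$ with superexponentially small probability.

The argument for (3) shows that both areas are continuous in $(c,H)$ on this set, at each $x\in W$. By strict monotonicity in $x$, their crossing point is continuous as well.

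Let $\hat x^*$ be the crossing point for $(p/n,\hat H)$, defined arbitrarily if none exists. For each $\varepsilon>0$,

$$N(x^*+\varepsilon)\le N(\hat x^*)\le N(x^*-\varepsilon)$$

outside an event of superexponentially small probability. Apply Theorem 1 as in (b), and let $\varepsilon\to0$. ∎
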